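# The Time Needed to Approximate Optimal Sampling in Hidden Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hidden Markov Random Field (HMRF) is usually restored by computing the *Most Probable Explanation* (MPE) of noisy observations. When only $K$ of its $n$ sites can be observed, one wants the sample that makes this restoration most likely to be correct. Peyrard, Sabbadin and Niaz proved that the optimal value cannot be approximated within a constant factor. We determine how the running time must depend on the approximation ratio. Our results are: i) for $k$-state fields on general graphs and fixed $K$, the trivial ratio $k^K$ for choosing a sample is optimal unless P = NP; ii) on trees with binary hidden variables, where inference is easy, ratio $\exp(n^{1-\varepsilon})$ is NP-hard; and iii) on $k$-state trees, ratio $e^r$ can be achieved in time $\exp\big((K/r)^{(k-1)/(2k-1)+o(1)}\big)$ times a polynomial, and for every $k$ this exponent is optimal under the Exponential Time Hypothesis. The algorithm extends to all graphs of bounded treewidth, with an exponent below $1/2$.

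## 1 INTRODUCTION

The quality of a map restored from noisy observations depends on where the observations were made. Peyrard, Sabbadin and Niaz [16] proposed to value a sample by the expected probability of the MPE, and studied the choice of the best sample of size $K$. They proved that the decision problem is NP-complete for fixed $K$ and PP-hard in general, and that the optimisation problem is not in APX unless P = NP. Their inapproximability proof concerns the value of the *empty* sample, so it expresses the difficulty of MPE inference. It leaves open how well a sample can be *chosen*, especially when inference is tractable. Their exact algorithm enumerates all samples and all outputs, and their faster algorithms have no guarantee.

This article answers the question for trees. With $k$ hidden states, the time needed to come within a factor $e^r$ of the optimum is, up to polynomial factors,

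$$\exp\Big((K/r)^{\alpha_k+o(1)}\Big),\qquad \alpha_k=\frac{k-1}{2k-1},$$

where the lower bound assumes the Exponential Time Hypothesis. For binary fields, every constant ratio thus takes time $\exp(K^{1/3+o(1)})$, and the best ratio achievable in polynomial time is $\exp(K/\log^{3+o(1)}n)$. After recalling the model (Section 2), we prove the lower bounds, first for small samples in general graphs and then for large samples in trees (Section 3). We then give the matching algorithm (Section 4). Proposition 12 combines the two sides, and earlier work is discussed in Section 5.

## 2 THE SAMPLE OPTIMISATION PROBLEM

### 2.1 Hidden Markov Random Fields

Let $G=(V,E)$ have $n$ vertices, called sites, and write $[k]=\{0,\dots,k-1\}$, with $k\ge2$.

**Definition 1 (HMRF)** *The hidden field $X\in[k]^V$ has law $P_\Psi(x)=Z^{-1}\prod_c\psi_c(x_c)$, where the $\psi_c$ are positive potentials on cliques of $G$. Observing site $i$ gives one of at most $l$ outputs, with law $P_i(y_i|x_i)$. The outputs are independent given $X$.*

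All tables are rational, $k$ and $l$ are constants, and $|I|$ is the bit size of the instance. We call $P_i(y_i|\cdot)$ the *likelihood vector* of the output $y_i$.

### 2.2 Sample value and approximation ratio

As in the approximability results and algorithms of [16], sampling is limited by a budget and has no additive cost.

**Definition 2 (Sample optimisation problem)** *Given a HMRF, a set $W\subseteq V$ and an integer $1\le K\le|W|$, maximise*

$$U(\sigma)=\sum_{y_\sigma}\max_x P_\Psi(x)\prod_{i\in\sigma}P_i(y_i|x_i)\tag{1}$$

*over the samples $\sigma\subseteq W$ with $|\sigma|\le K$. The optimum is denoted $U^*$. A sample has ratio $a$ if $U(\sigma)\ge U^*/a$.*

We also use the unnormalised value $\tilde U=ZU$. A sum of maxima is at least the maximum of the sums, so $U$ increases with inclusion. Bounding $P_\Psi(x)$ by its maximum $U(\emptyset)$, and the remaining maximum by a sum over $x_\sigma$, gives

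$$U(\emptyset)\le U(\sigma)\le k^{|\sigma|}U(\emptyset).\tag{2}$$

We use the Exponential Time Hypothesis (ETH) in the following form [6]: satisfiability of 3-CNF formulas with $m_0$ clauses cannot be decided in time $2^{o(m_0)}$.

## 3 COMPUTATIONAL COMPLEXITY RESULTS

### 3.1 Small samples in general graphs

By (2), every sample has ratio $k^K$. Without a restriction on the graph, nothing better is possible.

**Proposition 1 (Optimality of the trivial ratio)** *Fix $k\ge2$, $K\ge1$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm always returns a sample of ratio $k^K-\varepsilon$, even when $Z=1$.*

**Proof:** Let $\phi$ be a formula in $p$ variables. Call a binary string *live* if it is a prefix of a satisfying assignment. Given $g\le2K$ distinct prefixes of equal length, build a Bayesian network with the following variables:

- There are $p$ uniform bits.
- Deterministic gates of fan-in two compute flags $f_0,\dots,f_g$. For $j\ge1$, $f_j=1$ if the bits extend prefix $j$ and satisfy $\phi$. The flag $f_0$ is $1$ if all the others are $0$.
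- Each flag $f_j$ has a group of $K$ children. They are independent and uniform on $[k]$ if $f_j=1$, and are zero otherwise.

Let $W$ consist of groups $1,\dots,g$, observed without noise. Exactly one flag is $1$, so every possible configuration has probability $\mu=2^{-p}k^{-K}$. Hence $U(\sigma)$ is $\mu$ times the number of possible outputs. The group of a live prefix has value $k^K\mu$, and a sample meeting no such group has value $\mu$.

To obtain positive potentials, mix each conditional table with the uniform law on $[k]$, using weight $\zeta$. Then $Z=1$, and each value moves by at most $2n\zeta$. Take $\zeta$ to be a small enough constant multiple of $\mu/n$. If some prefix is live, a sample of ratio $k^K-\varepsilon$ must now meet the group of a live prefix.

Starting with the prefixes $0$ and $1$, keep the at most $K$ prefixes whose groups the returned sample meets, extend each in both ways, and repeat. If $\phi$ is satisfiable, a satisfying assignment survives all $p$ rounds. □

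### 3.2 Tree representation of a MAX 2-SAT instance

We turn to trees, starting from a known gap problem.

**Fact 1** *There are constants $\Delta,c_1,\varepsilon_0>0$ and a polynomial-time reduction with the following properties. It maps a 3-CNF $\phi$ with a large number $m_0$ of clauses to a set of $M$ clauses, $m_0\le M\le m_0\log^{c_1}m_0$, and an integer $\nu\le M$. Each new clause has two literals on distinct variables, and each variable occurs at most $\Delta$ times. If $\phi$ is satisfiable, some assignment violates at most $\nu$ clauses. Otherwise, every assignment violates at least $\nu+\varepsilon_0M$ clauses.*

This is Dinur's PCP theorem of quasi-linear length [3], followed by the linear-size reductions to bounded occurrence [14] and to MAX 2-SAT [5]. A unit clause $a$ is replaced by $(a\vee z),(a\vee\neg z)$ with a fresh $z$, and disjoint copies ensure $M\ge m_0$.

We encode such an instance, with $N\le2M$ variables, in a tree called a *block*. The idea is that observations rarely carry information to the root. The choice of a truth assignment then matters only when exactly two rare events occur and they belong to the same clause.

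**Parameters.** Put

$$d=k-1,\quad L=4\lceil(2M)^{1/d}\rceil,\quad\rho=1+\tfrac1L,\quad\Lambda=\rho^{5L},\quad\xi=\frac cM,\quad\eta=c\xi.$$

Here $c>0$ is a small rational constant, and $M$ is assumed large. Note that $32\le\Lambda\le e^5$. Until $c$ is fixed in Section 3.4, implied constants depend only on $k$ and $\Delta$.

Vectors are indexed by $[k]$, and their products and powers are taken coordinatewise. Let $\mathbf 1_S$ be the indicator of $S\subseteq[k]$, let $\mathbf 1=\mathbf 1_{[k]}$, and let $J=(0,1,\dots,1)$.

**Addresses.** An address is a vector $a$ with $a(0)=0$ and $a(x)\in[2L,3L]\cap4\mathbb Z$ for $x\ge1$. There are more than $2M$ addresses, and the involution $a\mapsto5LJ-a$ fixes at most one. We can therefore give the occurrences $o$ of literals distinct addresses $a_o$ such that, for $o\ne o'$,

$$a_o+a_{o'}=5LJ\iff o\text{ and }o'\text{ form a clause}.\tag{3}$$

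The sign of occurrence $o$ is denoted $b_o\in\{\pm1\}$.

**Graph and potentials.** The block has a *hub*, which cannot be sampled, and one *gadget* for each variable. A gadget has three available sites: a *gate* adjacent to the hub, and two leaves, labelled $+1$ and $-1$, adjacent to the gate.

The hub has unary potential $\pi=\rho^{\mathbf 1-\mathbf 1_{\{0,1\}}-5LJ}$, whose largest entry is $\pi(0)=1$. Between hub state $x$ and gate state $z$, the potential is

$$\psi(x,z)=\begin{cases}1&\text{if }z=0,\\ \rho^{-11L}&\text{if }z=x\ne0,\\ \rho^{-15L}&\text{otherwise.}\end{cases}$$

Between a gate and a leaf, it is $1$ for equal states and $\rho^{-6L}$ otherwise. All potentials lie in $[e^{-15},1]$.

**Observations.** Leaf $s$ outputs a pair $(b,S)$, where $b\in\{\pm1\}$, $S\subseteq[k]$, and $|S|$ is odd exactly when $b=s$. The likelihood vector of this output is

$$\frac{p_b}{\omega}\,\rho^{5bLJ+\mathbf 1_S},\qquad p_{+1}=\frac1{1+\Lambda},\quad p_{-1}=\frac\Lambda{1+\Lambda},\quad\omega=2^{k-2}(1+\rho).$$

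These vectors sum to $\mathbf 1$, because each state lies in $2^{k-2}$ of the $2^{k-1}$ subsets of either parity.

A gate has the following outputs:

- *tie*, with likelihood vector $\xi\rho^{15LJ}$;
- one output $o$ for each occurrence of its variable, with likelihood vector $(\eta/p_{b_o})\,\rho^{(11-5b_o)LJ+a_o}$;
- *idle*, with the remaining probability.

The idle vector has entries $1-O(\xi)$ and is largest at state $0$. No site has more than $l_k=\max(2^k,\Delta+2)$ outputs.

**Messages.** Fix the outputs of the sampled sites in a gadget, and let $\lambda$ be the product of their likelihood vectors. The likelihood ratios of a leaf are at most $\rho^{5L+1}$, so it is always optimal in (1) to give a leaf the state of its gate. Maximising over the gadget therefore gives the hub the message

$$m(0)=\max\Big(\lambda(0),\,\rho^{-15L}\max_{z\ge1}\lambda(z)\Big),\qquad m(x)=\max\big(m(0),\,\rho^{-11L}\lambda(x)\big)\quad(x\ge1).\tag{4}$$

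The value of a sample in the block is $\tilde U(\sigma)=\sum_{y_\sigma}\max_x\pi(x)\prod_im_i(x)$. We always have $m(0)\le m(x)\le\rho^{4L}m(0)$. Three regimes will be used.

- *Low:* $\lambda(z)\le\rho^{11L}\lambda(0)$ for all $z$. Then $m=\lambda(0)\mathbf 1$.
- *Middle:* $\rho^{11L}\le\lambda(z)/\lambda(0)\le\rho^{15L}$ for all $z\ge1$. Then $m=\rho^{-11LJ}\lambda$.
- *High:* $\lambda(z)\ge\rho^{15L}\lambda(0)$ for all $z\ge1$. Then $m$ does not involve $\lambda(0)$, and $\max m=\rho^{4L}m(0)$.

A gadget whose gate is unsampled or idle is low, since its two leaves contribute a ratio of at most $\rho^{10L+2}$.

### 3.3 Sample values in a block

Call a subset of a gadget *useful* if it contains the gate and at least one leaf.

**Proposition 2 (Gain from one gadget)** *Let $A$ be a subset of one gadget and let $\tau$ be any sample in the other gadgets. Then $\tilde U(\tau\cup A)=1+O(c)$, and*

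$$\ln\frac{\tilde U(\tau\cup A)}{\tilde U(\tau)}=\xi\big(g_A+O(c+1/L)\big),\tag{5}$$

*where $g_A=(\Lambda-1)/(\Lambda+1)>0.9$ if $A$ is useful, and $g_A=0$ otherwise.*

**Proof:** For $v\ge0$, put $\Phi(v)=\sum_{y_A}\max_xv(x)m(x)$. If $A$ omits the gate, all outputs are low and $\Phi(v)=\|v\|_\infty$. Otherwise, the idle outputs contribute $(1-O(\xi))\|v\|_\infty$. The other outputs contribute $O(\xi)\|v\|_\infty$, since $m(x)\le\sum_z\lambda(z)$. In both cases,

$$\Phi(v)=(1+O(\xi))\|v\|_\infty.\tag{6}$$

Applying (6) to each gadget in turn shows that every sample in the block has value $(1+O(\xi))^N=1+O(c)$.

Equation (5) is immediate if $A$ omits the gate, so suppose it contains the gate. Since $\pi(x)m(x)\le m(0)$ for all $x$, we have

$$\Phi(\pi)-1=\sum_{y_A}\big(m(0)-\lambda(0)\big).$$

Idle outputs contribute nothing, and occurrence outputs contribute $O(\eta)=O(c\xi)$. The tie outputs contribute

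$$\xi\sum\Big(\max_{z\ge1}\lambda'(z)-\lambda'(0)\Big)_+,$$

where the sum is over the outputs of the sampled leaves and $\lambda'$ is the product of their likelihood vectors. With no leaf, this sum is zero. Otherwise, replacing each factor $\rho^{\mathbf 1_S}/\omega$ by $2^{1-k}$ changes it by $O(1/L)$. After this replacement, it equals $(\Lambda-1)/(\Lambda+1)$ for one leaf and $(\Lambda^2-1)/(\Lambda+1)^2$ for two. These numbers are equal. Hence $\Phi(\pi)-1=\xi(g_A+O(c+1/L))$.

Finally,

$$\tilde U(\tau\cup A)-\tilde U(\tau)=\sum_{y_\tau}\big(\Phi(v_{y_\tau})-\|v_{y_\tau}\|_\infty\big),$$

where $v_{y_\tau}$ is $\pi$ times the other messages. When all gates in $\tau$ are idle, $v_{y_\tau}$ is a multiple of $\pi$, and these multiples sum to $1-O(c)$. The remaining vectors thus have total norm $O(c)$, and contribute $O(c\xi)$ by (6). Dividing by $\tilde U(\tau)=1+O(c)$ gives (5). □

For an assignment $s\in\{\pm1\}^N$, the *canonical sample* $\sigma_s$ takes the gate and leaf $s_i$ from each gadget $i$. Its value can be described exactly.

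**Proposition 3 (Value of a canonical sample)** *There are numbers $U_0$, $\beta=\Theta(\eta^2/L)$ and $\mu_C\in[1-O(c),1]$, independent of $s$, such that*

$$\tilde U(\sigma_s)=U_0-\beta\sum_{C\text{ violated by }s}\mu_C.\tag{7}$$

*The numbers $\beta$ and $\mu_C$ are computable in polynomial time.*

**Proof:** The *type* of a gadget's output consists of the gate output and the leaf sign $b$. The type determines the regime:

| Gate output | Leaf sign | $\log_\rho(\lambda(z)/\lambda(0))$, $z\ge1$ | Regime |
|---|---|---|---|
| idle | either | $\le5L+1$ | low |
| tie | $-1$ | $\le10L+1$ | low |
| tie | $+1$ | $\ge20L-1$ | high |
| $o$ with $b_o=+1$ | $-1$ | $\le4L+1$ | low |
| $o$ with $b_o=-1$ | $+1$ | $\ge23L-1$ | high |
| $o$ | $b_o$ | in $[13L-1,14L+1]$ | middle |

In the last row, the message is $m=(\eta/\omega)\rho^{a_o+\mathbf 1_S}$.

Fix the types of all gadgets, and regard $f=\max_x\pi(x)\prod_im_i(x)$ as a function of arbitrary subsets $S_1,\dots,S_N$. These types contribute to $\tilde U(\sigma_s)$ the sum of $f$ over subsets of prescribed parities. The sign $s_i$ affects only the parity prescribed for $S_i$. Hence, if toggling some fixed state in $S_i$ never changes $f$, the contribution does not depend on $s_i$.

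For a low gadget we may toggle state $1$, and for a high gadget state $0$. For a middle gadget, toggling $z$ changes only $m_i(z)$, so we may use any state that never attains the maximum in $f$.

Compare the term of a state $x\ge1$ with the term of state $0$, in logarithms to base $\rho$. The hub contributes $-5L$ or $1-5L$, and a low gadget contributes $0$. A middle gadget contributes between $2L-1$ and $3L+1$. A high gadget contributes at least $0$ for all $x$, and $4L$ for some $x$. It follows that:

- with one middle gadget and no high one, state $1$ never attains the maximum;
- with at least three middle gadgets, or with both a middle and a high gadget, state $0$ never attains the maximum.

Dependence on $s$ therefore requires exactly two middle gadgets, with all the others low. Let $o,o'$ be their gate outputs and $S,S'$ their subsets. Apart from the scalar factors of the low gadgets,

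$$f=\rho\,(\eta/\omega)^2\,\rho^{\max(u+\mathbf 1_S+\mathbf 1_{S'}-\mathbf 1_{\{0,1\}})},\qquad u=a_o+a_{o'}-5LJ.$$

If $u\ne0$, then $u(0)=0$ and $|u(x)|\ge4$ for some $x$. The rest of the exponent vector has entries in $[-1,2]$. So one of the states $0,x$ never attains the maximum, and again there is no dependence on $s$.

By (3), the only remaining case is that $o,o'$ form a clause $C$. Here $|S|$ is odd exactly when the literal $o$ is true, and likewise for $S'$. For $u'\in\mathbb Z^k$,

$$\sum_{|S|\text{ odd}}\rho^{\max(u'+\mathbf 1_S)}-\sum_{|S|\text{ even}}\rho^{\max(u'+\mathbf 1_S)}=\begin{cases}(\rho-1)\rho^j&\text{if }u'=j\mathbf 1,\\0&\text{if }u'\text{ is not constant.}\end{cases}\tag{8}$$

In the first case, every term is $\rho^{j+1}$ except that of the empty set. In the second, toggle a state at which $u'$ is not maximal.

Apply (8) to $u'=\mathbf 1_{S'}-\mathbf 1_{\{0,1\}}$. This vector is constant only if $S'=\{0,1\}$, or if $k=2$ and $S'=\emptyset$. Both sets are even. Using the symmetry between $S$ and $S'$, the sum of $\rho^{\max(\mathbf 1_S+\mathbf 1_{S'}-\mathbf 1_{\{0,1\}})}$ is therefore the same for the three parity pairs that satisfy $C$. For the pair (even, even), it is smaller by $\beta_0$, where $\beta_0=\rho-1$ if $k\ge3$ and $\beta_0=\rho-1/\rho$ if $k=2$.

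Put $\beta=\rho(\eta/\omega)^2\beta_0$. Summing the scalar factors over all low outputs of the other gadgets gives a number $\mu_C$. It is the product of their probabilities of a low type in state $0$. Each probability is $1-O(\xi)$ and does not depend on $s$. This proves (7). □

### 3.4 Inapproximability of the large sample problem

Fix $c$ so small that, for large $M$, the error $O(c+1/L)$ in (5) is at most $0.1$, every block value lies in $[1/2,2]$, and $\mu_C\ge1-\varepsilon_0/2$.

Take $t$ copies of the block, join their hubs in a path with constant potentials $1$, and set $K=2Nt$. The result is a tree with $K\le n\le2K$, built in time polynomial in $M$ and $t$. Its value $\tilde U$ is the product of the block values.

**Proposition 4 (Gap)** *There is a constant $c_2>0$ with the following property. If*

$$K/r\ge M^{1/\alpha_k}/c_2,\tag{9}$$

*then satisfiability of $\phi$ can be decided in polynomial time from any sample of ratio $e^r$, and also from any number in $[e^{-r}U^*,U^*]$.*

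**Proof:** We first make the sample canonical in every block. Suppose that its intersection with $n_0$ gadgets is not useful, and that it contains all three sites of $n_3$ gadgets. The budget implies $n_3\le2n_0$. In each of these gadgets, one at a time, select the gate and leaf $+1$ instead. By (5), $\ln\tilde U$ gains at least $0.7\xi n_0-0.2\xi n_3\ge0$.

Put $U_{\rm yes}=U_0-\beta\nu$ and $U_{\rm no}=U_0-\beta(\nu+\varepsilon_0M/2)$. Both are $\Theta(1)$, and $\beta M=\Theta(M^{-1-1/d})$. Since $K\le4Mt$ and $1/\alpha_k=2+1/d$, we can choose $c_2$ so that

$$t\ln(U_{\rm yes}/U_{\rm no})\ge2c_2KM^{-1/\alpha_k}\ge2r.$$

If $\phi$ is satisfiable, (7) gives $ZU^*\ge U_{\rm yes}^t$. A canonical sample whose $t$ assignments each violate at least $\nu+\varepsilon_0M$ clauses has $\tilde U\le U_{\rm no}^t$. So a sample of ratio $e^r$, once made canonical, contains an assignment with fewer than $\nu+\varepsilon_0M$ violations exactly when $\phi$ is satisfiable.

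For the second claim, the same argument gives $ZU^*\le U_{\rm no}^t$ when $\phi$ is unsatisfiable. On a tree, $Z$ can be computed exactly in polynomial time. Evaluating one canonical sample by Proposition 7 below, and using (7), gives $U_0$ to any inverse-polynomial accuracy. This locates a threshold between $U_{\rm no}^t$ and $e^{-r}U_{\rm yes}^t$. □

**Proposition 5 (Lower bounds on trees)** *Fix $k\ge2$ and a sufficiently small $\varepsilon>0$. Consider $k$-state trees with potentials in $[e^{-15},1]$ and at most $l_k$ outputs per site. The following hold both for finding a sample and for estimating $U^*$.*

1. *Unless P = NP, ratio $\exp(n^{1-\varepsilon})$ cannot be achieved in polynomial time.*
2. *Under ETH, for each fixed $0\le\theta<1$, ratio $\exp(O(K^\theta))$ cannot be achieved in time $|I|^{O(1)}\exp\big(O(K^{(1-\theta)\alpha_k-\varepsilon})\big)$.*
3. *Under ETH, ratio $\exp(K/\log^{1/\alpha_k+\varepsilon}n)$ cannot be achieved in polynomial time.*
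4. *Under ETH, no constant ratio can be achieved in polynomial time, even if $K\le\log^{1/\alpha_k+\varepsilon}n$.*

**Proof:** In each case we choose $t$ so that (9) holds. For item 1, we have $K/r\ge n^\varepsilon/2$, so $t$ can be polynomial in $M$.

For item 2, take $K=\Theta(M^{1/((1-\theta)\alpha_k)})$ with a large enough constant. The algorithm would decide $\phi$ in time $M^{O(1)}\exp(O(M^{1-\varepsilon'}))=2^{o(m_0)}$ for some $\varepsilon'>0$.

For the last two items, choose $\varepsilon'>0$ with $(1-\varepsilon')(1/\alpha_k+\varepsilon)>1/\alpha_k$, and put $n'=2^{\lceil M^{1-\varepsilon'}\rceil}$. For item 3, take $t=n'$. For item 4, take $K=\Theta(M^{1/\alpha_k})$ and attach $n'$ unavailable sites with constant potentials. In both cases, polynomial time is $2^{o(m_0)}$. □

## 4 SAMPLE OPTIMISATION ALGORITHM

From now on, $G$ has treewidth at most a constant $w$. Put $q=k$ if $G$ is a forest, and $q=k^{w+1}$ otherwise. Implied constants may depend on $k$, $l$ and $w$.

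The algorithm builds lists of partial samples, and discards a sample when another has nearly the same effect on the rest of the field. It compares small samples finely and large samples coarsely.

### 4.1 Regions and profiles

An *item* is a potential $\psi_c$, with scope $c$, or a site $i$, with scope $\{i\}$. The *boundary* $\partial R$ of a set $R$ of items consists of the sites that occur both in the scope of an item of $R$ and in the scope of an item outside $R$.

We arrange the items as the leaves of a rooted binary tree $\mathcal T$. The *cone* $I_u$ is the set of items below node $u$. We require that every cone have at most $w+1$ boundary sites, and that every cone containing a site have at most $q$ boundary configurations.

To obtain $\mathcal T$ in general, compute a tree decomposition [1], attach each item to a bag containing its scope, and make the tree binary. Each boundary then lies in a bag. For a forest, work from the leaves upwards. At site $i$, merge the item $i$, its unary potential and the cones of its children, and add the edge to its parent last. Finally merge the components. Every cone containing a site then has at most one boundary site.

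A *region* is a cone, or a difference $I_u\setminus I_{u'}$ with $u'$ below $u$. There are polynomially many regions, each with at most $2w+2$ boundary sites.

**Definition 3 (Profile)** *Let $R$ be a region and $\sigma\subseteq R\cap W$. For a nonnegative vector $v$ indexed by the configurations of $\partial R$, put*

$$F_{R,\sigma}(v)=\sum_{y_\sigma}\max_x\ v(x_{\partial R})\prod_{\psi_c\in R}\psi_c(x_c)\prod_{i\in\sigma}P_i(y_i|x_i).$$

*A sample $\sigma'\subseteq R\cap W$ replaces $\sigma$ in $R$ with loss $\delta$ if $|\sigma'|=|\sigma|$ and $F_{R,\sigma'}\ge e^{-\delta}F_{R,\sigma}$ everywhere.*

For the region of all items, $F_{R,\sigma}(1)=\tilde U(\sigma)$. Losses add under successive replacements.

**Proposition 6 (Exchange)** *Let $R\subseteq R'$ be regions and let $\tau\subseteq(R'\setminus R)\cap W$. If $\sigma'$ replaces $\sigma$ in $R$ with loss $\delta$, then $\tau\cup\sigma'$ replaces $\tau\cup\sigma$ in $R'$ with loss $\delta$.*

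**Proof:** The factor $v(x_{\partial R'})$ and the factors from $R'\setminus R$ share only variables of $\partial R$ with the factors from $R$. Maximising over their other variables gives $F_{R',\tau\cup\sigma}(v)=\sum_{y_\tau}F_{R,\sigma}(v_{y_\tau})$, where the vectors $v_{y_\tau}$ do not depend on $\sigma$. □

A profile has the form $\sum_y\max_bv(b)m_y(b)$, where $b$ runs over boundary configurations and $m_y$ is the max-product message for output $y$.

**Proposition 7 (Evaluation)** *For $0<\delta\le1$, one can compute in time $(|I|/\delta)^{O(1)}$ an explicit function $\hat F$ of this form with $e^{-\delta}F_{R,\sigma}\le\hat F\le F_{R,\sigma}$.*

**Proof:** Going up $\mathcal T$, store at each node $u$ the multiset of messages of $R\cap I_u$. This set of items has at most $3w+3$ boundary sites. Its messages are obtained from pairs of messages at the children, by multiplication and maximisation.

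At each node, round every nonzero entry down to a power of $1+\delta/|\mathcal T|$, and merge equal vectors while recording their multiplicities. Nonzero entries lie between $2^{-O(|I|)}$ and $2^{O(|I|)}$, so there are only polynomially many distinct vectors. The multiplicities have $O(n)$ bits. The total rounding factor is at most $e^\delta$. □

### 4.2 Pruning a list of samples

The *scale* of a profile $F$ is the positive vector $f$ of its values at the unit vectors. Its *shape* is $\bar F(v)=F(v/f)$. In a shape, the messages sum to $1$ in each coordinate. Hence

$$\|v\|_\infty\le\bar F(v)\le\|v\|_1,\qquad|\bar F(v)-\bar F(v')|\le\|v-v'\|_1.\tag{10}$$

We compare shapes in the supremum norm on the unit cube. The *$\delta$-entropy* of a family of shapes is the logarithm of the least number of balls of radius $\delta$ that cover it.

**Proposition 8 (Pruning)** *Let $0<\delta\le1$. Let $\mathcal C$ be a list of samples of equal size in $R$, whose shapes have $(\delta/8)$-entropy at most $\mathcal E$. In time polynomial in $|\mathcal C|$, $|I|$ and $1/\delta$, one can find a sublist of size $(|I|/\delta)^{O(1)}e^{\mathcal E}$ containing a replacement with loss $\delta$ for every member of $\mathcal C$.*

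**Proof:** Define

$$D(F,F')=\max\big(\|\ln f-\ln f'\|_\infty,\ \|\bar F-\bar F'\|_\infty\big).$$

By homogeneity and (10), $\bar F\le e^D\bar F'$. By monotonicity, it follows that $F\le e^{2D}F'$. Proposition 7 and evaluation on a grid let us estimate $D$ within $\delta/8$ in polynomial time.

Scan the list, and keep a sample if its estimated distance to every kept sample exceeds $3\delta/8$. A discarded sample is within distance $\delta/2$ of a kept one, which therefore replaces it with loss $\delta$.

Kept samples are more than $\delta/4$ apart. Their logarithmic scales lie in $(|I|/\delta)^{O(1)}$ boxes of side $\delta/4$. No two kept samples share both a box and a covering ball. □

### 4.3 The number of distinct shapes

We need two auxiliary entropy estimates. The first depends on the sample size.

**Proposition 9 (Shapes of small samples)** *For $j\ge1$ and $0<\delta\le1/2$, the shapes of the samples of size $j$ in a region have $\delta$-entropy $O(j\log(j/\delta))$.*

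**Proof:** In a rooted tree decomposition of $G$, mark one bag containing each sampled site, and then mark all their lowest common ancestors. There are at most $2j$ marked bags, and they form a rooted tree. A component of unmarked bags is adjacent either to one marked bag, or to a marked bag and its marked parent.

For each boundary configuration $b$, maximise $\mathbf 1[x_{\partial R}=b]\prod_{\psi_c\in R}\psi_c(x_c)$ over the variables outside the marked bags. The result is a product of one table for each marked bag, indexed by the configurations of that bag and of its parent, if any. Putting zeros at inconsistent pairs lets us treat the bag configurations as separate variables.

From the leaves upwards, for each parent configuration, divide the corresponding row by its maximum and move that factor into the parent's table. A zero row is left unchanged and passes up the factor $0$. Finally, divide the root table by its maximum $h_b>0$. All entries now lie in $[0,1]$, and the maximum of their product is $1$.

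Dropping the factors $h_b$ does not change the shape. The resulting function $F$ satisfies $F(v)\ge\|v\|_\infty$. Each product in it has at most $3j$ table entries, including the likelihoods.

Round entries below $\delta l^{-j}$ to zero, and round the others down to powers of $e^{-\delta/j}$. There are at most $l^j$ outputs, so the rounded function $F'$ satisfies

$$F'\le F\le e^{3\delta}F'+\delta\|v\|_\infty\le e^{3\delta}F'+\delta F.$$

The two shapes thus differ by $O(\delta)$. There are $(2j)^{O(j)}$ choices for the marked tree, its bag sizes and the positions of the sampled variables. There are $O(j)$ entries, each with $(j/\delta)^{O(1)}$ rounded values. Rescaling $\delta$ by a constant finishes the proof. □

The second estimate does not depend on the sample size. It is an application of the discrepancy method used for approximation by zonotopes [10], together with the following result.

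**Fact 2** ([11]) *For a real matrix $A$ with $h\ge2$ rows, let $\gamma_2(A)$ be the minimum, over factorisations $A=A'A''$, of the largest Euclidean row norm of $A'$ times the largest Euclidean column norm of $A''$. Then $\gamma_2$ is a norm, and some vector $\chi$ of signs satisfies $\|A\chi\|_\infty=O(\gamma_2(A)\sqrt{\log h})$.*

**Proposition 10 (Shapes of arbitrary samples)** *For $0<\delta\le1/2$, the shapes in a region with at most $q$ boundary configurations have $\delta$-entropy $O(\delta^{-(q-1)/q}\log^q(1/\delta))$.*

**Proof:** With one configuration there is only one shape, and the bound grows with $q$. So assume that there are exactly $q\ge2$ configurations, and put $d=q-1$. A shape can be written

$$\sum_{i=1}^N\lambda_i\,g_v(p_i),\qquad g_v(p)=\max_bv(b)p(b),$$

where the $p_i$ are probability vectors and the positive weights $\lambda_i$ sum to $q$. We show that, for $N\ge4$, at least $N/16$ terms can be removed with uniform error $O(N^{-q/d}\log^qN)$, while preserving the total weight.

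At least $N/2$ terms have weight at most $2q/N$. Divide the simplex into at most $N/4$ cells of diameter $O(N^{-1/d})$, and pair these terms within cells. This gives at least $N/8$ pairs $(p_a,p'_a)$, labelled so that their weights satisfy $\lambda_a\le\lambda'_a$. For $v$ in the grid $\{N^{-2},2N^{-2},\dots,1\}^q$, put

$$A_{v,a}=\lambda_a\big(g_v(p'_a)-g_v(p_a)\big).$$

Let $p_{a,t}=(1-t)p_a+tp'_a$. Let $E^{t,b}_{v,a}$ be $1$ if $b$ is the first maximiser of $v(\cdot)p_{a,t}(\cdot)$, and $0$ otherwise. Integrating the derivative along the segment gives

$$A_{v,a}=\int_0^1\sum_bv(b)\,E^{t,b}_{v,a}\,\lambda_a\big(p'_a(b)-p_a(b)\big)\,dt.\tag{11}$$

Fix $t$ and $b$. The entry $E^{t,b}_{v,a}$ is $1$ exactly when the $d$ inequalities $p_{a,t}(b')\le(v(b)/v(b'))\,p_{a,t}(b)$, $b'\ne b$, all hold, strictly for $b'<b$. For each $b'$, the sets of indices $a$ satisfying the inequality are nested as $v$ varies. Thus each row is the indicator of an intersection of initial segments of $d$ fixed orderings.

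An initial segment is a disjoint union of $O(\log N)$ dyadic intervals, and an index lies in $O(\log N)$ dyadic intervals. So each row is a sum of indicators of $O(\log^dN)$ dyadic boxes, and each index lies in $O(\log^dN)$ boxes. Factoring through the boxes gives $\gamma_2(E^{t,b})=O(\log^dN)$.

In (11), the rows are scaled by at most $1$ and the columns by $O(N^{-1-1/d})=O(N^{-q/d})$. The triangle inequality gives $\gamma_2(A)=O(N^{-q/d}\log^dN)$. Fact 2 now provides signs with $\|A\chi\|_\infty=O(N^{-q/d}\log^qN)$. After reversing all signs if necessary, at least half are positive.

Move weight $\chi_a\lambda_a$ from $p_a$ to $p'_a$. All weights remain nonnegative, and at least $N/16$ vanish. On the grid, the function changes by $A\chi$. Both functions are $q$-Lipschitz for $\|\cdot\|_\infty$, so the additional error off the grid is $O(N^{-2})$. This proves the removal claim.

Repeat until at most $N_*$ terms remain. The number of terms decreases geometrically, so the total error is $O(N_*^{-q/d}\log^qN_*)$. It is at most $\delta/2$ for some $N_*=O(\delta^{-d/q}\log^d(1/\delta))$. Rounding the vectors $\lambda_ip_i$ to multiples of $\delta/(2N_*)$ adds error at most $\delta/2$, and leaves $\exp(O(N_*\log(1/\delta)))$ possible functions. □

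### 4.4 Two-scale dynamic programming

Given a rational $r>0$, put

$$H=2+K/r,\qquad B=\lceil H^{\alpha_q}\rceil,\qquad\delta_1=\frac1{3H},\qquad\delta_2=\frac B{3H}.$$

For $j=1,\dots,K$, the algorithm builds lists $\mathcal L(R,j)$ of samples of size $j$. If $j\le B$, it does so for all regions $R$. If $j>B$, it does so only for cones.

- The list $\mathcal L(R,1)$ consists of all singletons in $R\cap W$.
- For $j\ge2$, form every union of total size $j$ of two or three samples taken from earlier lists, whose regions are disjoint and contained in $R$.
- Prune these candidates, with loss $\delta_1$ if $j\le B$ and with loss $\delta_2$ otherwise. The result is $\mathcal L(R,j)$.
- Finally, evaluate the samples in the list for all items and $j=K$, using Proposition 7 with accuracy $\delta_1$. Return the one with the best estimate.

**Proposition 11 (Upper bound)** *The algorithm returns a sample of ratio $e^r$, and a number in $[e^{-r}U^*,U^*]$, in deterministic time*

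$$|I|^{O(1)}\exp\big(O(H^{\alpha_q}\log^qH)\big).$$

**Proof:** Put $T(j)=0$ for $j\le B$, and $T(j)=2j/B-1$ for $j>B$. We show by induction that each list $\mathcal L(R,j)$ contains, for every sample $\sigma$ of size $j$ in $R$, a replacement with loss

$$(j-1)\delta_1+T(j)\delta_2.\tag{12}$$

This is clear for $j=1$.

Let $2\le j\le B$. We split $\sigma$ into nonempty parts lying in two disjoint regions inside $R$. If $\sigma$ lies in a cone contained in $R$, use the cones of the two children of its lowest common ancestor. Otherwise $R=I_u\setminus I_{u'}$, and $\sigma$ meets at least two of the cones hanging from the path between $u$ and $u'$. For a suitable node $u''$ on that path, use $I_u\setminus I_{u''}$ and $I_{u''}\setminus I_{u'}$. By induction and Proposition 6, some candidate replaces $\sigma$ with loss $(j-2)\delta_1$. Pruning adds $\delta_1$.

Now let $j>B$ and $R=I_u$. Choose a lowest node $u'$ in the subtree of $u$ whose cone contains more than $j-B$ sites of $\sigma$. It is not a leaf. Its children contain $j_1$ and $j_2$ sampled sites, with $1\le j_1,j_2\le j-B$. Fewer than $B$ sampled sites lie in $I_u\setminus I_{u'}$, so that part, if nonempty, also has a list. Replace the parts by induction, and add $\delta_2$ for pruning. It remains to check that

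$$1+T(j_1)+T(j_2)\le T(j).$$

The left side is at most $1$, $2j/B-2$ or $2j/B-1$, according as zero, one or two of $j_1,j_2$ exceed $B$. This proves (12).

By monotonicity, some optimal sample has size $K$. Including the final evaluation, the total loss is at most

$$K\delta_1+\frac{2K}B\delta_2=\frac KH\le r.$$

The best estimate, divided by $Z$, is the required number. Variable elimination computes $Z$ in polynomial time.

For the running time, Propositions 8 and 9 bound each list with $j\le B$ by $(|I|H)^{O(1)}\exp(O(B\log H))$. Propositions 8 and 10 bound each other list by

$$(|I|H)^{O(1)}\exp\big(O((H/B)^{(q-1)/q}\log^qH)\big).$$

Since $(1-\alpha_q)(q-1)/q=\alpha_q$, both bounds are of the stated form. Forming and pruning the candidates takes time polynomial in these bounds and $|I|$. □

### 4.5 The trade-off between time and ratio

Propositions 5 and 11 together give the main result.

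**Proposition 12 (Approximability of optimal sampling on trees)** *Fix $k\ge2$, $l\ge l_k$ and a sufficiently small $\varepsilon>0$, and let $\alpha=(k-1)/(2k-1)$. For $k$-state HMRFs on trees:*

| Task | Achievable | Impossible under ETH |
|---|---|---|
| Any fixed ratio above $1$ | time $\exp(K^{\alpha+\varepsilon})$ | time $\exp(K^{\alpha-\varepsilon})$ |
| Ratio $\exp(K^\theta)$, fixed $0<\theta<1$ | time $\exp(K^{(1-\theta)\alpha+\varepsilon})$ | time $\exp(K^{(1-\theta)\alpha-\varepsilon})$ |
| Polynomial time | ratio $\exp(K/\log^{1/\alpha-\varepsilon}n)$ | ratio $\exp(K/\log^{1/\alpha+\varepsilon}n)$ |
| Polynomial time and any fixed ratio above $1$ | for $K\le\log^{1/\alpha-\varepsilon}n$ | for $K\le\log^{1/\alpha+\varepsilon}n$ |

*Running times are given up to a factor $|I|^{O(1)}$. On graphs of any fixed treewidth $w$, the achievable column holds with $\alpha=\alpha_{k^{w+1}}<1/2$.*

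## 5 CONCLUDING REMARKS, RELATED WORK AND OPEN QUESTIONS

Choosing a sample is hard to approximate even when MPE inference and the computation of $Z$ are easy. The constant-factor barrier of [16] becomes $\exp(n^{1-\varepsilon})$, already on trees with binary hidden variables. On the other hand, the exact algorithm of [16] examines up to $\binom{|W|}{K}l^K$ pairs of a sample and an output. On graphs of bounded treewidth, any fixed accuracy can instead be reached in time $|I|^{O(1)}\exp(o(\sqrt K))$.

The closest results on observation selection concern other objectives. Krause and Guestrin [7] gave exact algorithms for chains and proved $\mathsf{NP}^{\mathsf{PP}}$-completeness for polytrees, with reliable observations and local rewards. Radovilsky and Shimony [18] treated noisy observations in tree-shaped networks, again with local rewards. Later work on sampling in Markov random fields developed adaptive, heuristic and reinforcement-learning methods [17, 19]. We know of no earlier subexponential approximation scheme for criterion (1), and of no earlier inapproximability result for it on trees.

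Marginal MAP provides a useful comparison. Park and Darwiche [15] proved it NP-hard to approximate on polytrees within $2^{|I|^\theta}$, for every $\theta<1$. Our amplification by repeated blocks follows the same idea as theirs. However, marginal MAP has a fully polynomial approximation scheme when both treewidth and domain sizes are bounded [2]. Proposition 5 shows that optimal sampling behaves differently.

Several of our tools come from earlier work. Pruned lists of partial solutions are used for MAP and influence diagrams in [2, 12]. Proposition 7 is close to the compression of likelihood-ratio distributions in [4]. Shapes are support functions of max-zonoids [13], and Proposition 10 is an auxiliary use of the methods of [10, 11], for which we claim no novelty. The prefix pruning in Proposition 1 is familiar from the theory of sparse sets [9], and Liu [8] uses it for a different Bayesian decision problem. The contributions here are the reduction of Sections 3.2–3.4, the two-scale algorithm, and the agreement of their exponents.

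Three questions remain open. Our hard trees have a constant number of outputs per site, and we do not know the exponent when the outputs are binary as well. Their hubs have large degree, so the exponent for chains is also undetermined. Finally, for treewidth $w\ge2$, our results place the exponent between $\alpha_k$ and $\alpha_{k^{w+1}}$ without identifying it.
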